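\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\LL}{\mathbf{L}}
\newcommand{\Lk}{\mathcal{L}}
\newcommand{\Cs}{\mathcal{C}}
\newcommand{\Bh}{\mathcal{B}_h}
\newcommand{\Sh}{\mathcal{S}_h}
\newcommand{\Pp}{\mathscr{P}}
\newcommand{\Ff}{\mathscr{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\sqw}{\operatorname{sq}}

\title{Overlap limits for partitioned IQC certificates of weakly coupled networks with sampled-data links}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stable, strictly proper linear agents with positive static gains are coupled with strength $\eps$ over bidirectional, asynchronous sample-and-hold links. For small $\eps$, the network is stable for every bound $h$ on the sampling interval. The question studied is how large an $h$ can be certified by integral quadratic constraints (IQCs) localized to an edge-partition. If two edges at distance $k$ share no partition element, then every such certificate has $\ln h=O(\eps^{-(k+2)})$ as $\eps\to0$. This holds even if each element is described by arbitrary bounded quadratic forms. On chains with sufficiently long elements, $k$ is the smallest overlap and the exponent is attained. So is the leading constant, when the impulse responses are non-negative with a common static gain. With agent-wise multipliers, as used by Mariano, Kao and Cantoni, the optimum on any connected graph with at least three agents is $\ln h=\Theta(1/\eps)$, whichever admissible partition is used.
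\end{abstract}

\section{Introduction}

Replacing the parts of a network by quadratic constraints is a standard route to scalable stability analysis~\cite{MR,AMP}. For uncertain links, Mariano, Kao and Cantoni~\cite{MKC}, extending~\cite{MC}, attach an IQC to the outgoing links of each agent and split the resulting test over an overlapping edge-partition. They assess conservativeness numerically, through the largest sampling interval $h$ certified for a mass-spring-damper chain with sample-and-hold links.

The aim here is to find how far $h$ could be raised by any choice of multipliers, or by any other quadratic description of the partition elements. The regime considered is weak coupling, $\eps\to0$, between stable, strictly proper agents with positive static gains. The network is then stable for every $h$, so any finite limit is due to the method of proof.

The main contribution is such a limit. If two edges at distance $k$ lie in no common element, then no partitioned quadratic certificate exceeds
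\[
\ln h=\big(\tfrac{\pi}{2}+o(1)\big)(\eps\gamma_0)^{-(k+2)},
\]
where $\gamma_0$ is the smallest static gain (Theorem~\ref{thm:ceiling}). For chains with long elements, certificates with the same exponent are constructed. They also match the constant if the impulse responses are non-negative with equal integrals (Theorems~\ref{thm:cert} and~\ref{thm:chain}). On such chains the limit is set by the overlap, and lengthening the elements further does not change its order. The agent-wise multipliers of~\cite{MKC} stop earlier, at $\ln h=\Theta(1/\eps)$, on every connected graph with at least three agents (Theorem~\ref{thm:agent}). This is still exponentially beyond the $h=O(1/\eps)$ reached by the static multipliers used there.

Earlier IQCs for aperiodic sampling rest on gain and passivity properties of one link~\cite{Mirkin,Fujioka,CKF}; see~\cite{survey}. Chordal decomposition can split a given IQC test without loss~\cite{APHR}, but retains the loss due to its multipliers. Conservatism caused by limited model information is studied in~\cite{PL}, whereas the certificates bounded here may depend on the whole model. Several ingredients are borrowed. Sums over aliased frequencies govern the robustness of periodically sampled systems to time-invariant perturbations~\cite{DG,HA}, and the square-wave sums below are those of relay theory~\cite{Tsypkin}. The use of time shifts against general quadratic forms is in the spirit of~\cite{MT}. Lemma~\ref{lem:cascade} rests on a quantitative form of the known proximity of $2$-variation to half-order smoothness~\cite{BP}.

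After some preliminaries, the model and the certificates are defined in Section~\ref{sec:model}. The bounds are proved in Section~\ref{sec:main}, and applied to the partitions of~\cite{MKC} in Section~\ref{sec:example}.

\section{Preliminaries}

\subsection{Basic notation}
Write $[l:u]$ for $\{l,\dots,u\}$, and $\jj$ for the imaginary unit. Unless stated otherwise, asymptotic notation refers to $\eps\to0$, with the graph, the partition and the transfer functions fixed. The letter $C$ denotes constants that may change from line to line.

\subsection{Signals and systems}
$\LL_2$ is the space of real finite-energy signals on $[0,\infty)$, with norm $\|\cdot\|$. Signals are extended by zero to negative time, and $\hat v$ is the unitary Fourier transform of $v$. Let $\mathcal H$ be the set of stable, strictly proper, real rational transfer functions. For $F\in\mathcal H$, let $\|F\|_1$ be the $\LL_1$ norm of its impulse response, and let
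\[
|F|_*:=\sup\nolimits_\omega\big((1+|\omega|)|F(\jj\omega)|+|F'(\jj\omega)|\big).
\]
By the product rule, $|FG|_*\le|F|_*|G|_*$.

A \emph{sampler} is an operator $(\varLambda x)(t)=x(t_n)$ for $t\in[t_n,t_{n+1})$, where $0=t_0<t_1<\cdots$ and $t_n\to\infty$. The set $\Sh$ consists of the samplers with $t_{n+1}-t_n\le h$ for all $n$.

\subsection{Graphs}
The network graph is simple and connected, with at least three vertices and maximum degree $D$. Each edge carries two directed \emph{links}. A link $\ell$ runs from its tail $\ell^-$ to its head $\ell^+$, and $\Lk$ is the set of links. The distance between two edges is the least distance between their endpoints.

An \emph{edge-partition} $\Pp=\{\Ff_1,\dots,\Ff_c\}$ is a cover of the edge set by connected, possibly overlapping subsets, called elements. Its \emph{separation} $k$ is the least distance between two edges that lie in no common element, with $k=\infty$ if there is no such pair. The admissible partitions of~\cite[Assumption~4]{MKC} are exactly those with $k\ge1$.

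\section{Network modelling and partitioned certificates}\label{sec:model}

\subsection{Weakly coupled networks}
The agent outputs $x_i$ and link outputs $v_\ell$ satisfy
\begin{align}
x_i&=\eps\sum\nolimits_{\ell^+=i}H_\ell v_\ell, \label{eq:agent}\\
v_\ell&=\varLambda_\ell x_{\ell^-}+d_\ell, \label{eq:link}
\end{align}
where $d$ is a disturbance and the $\varLambda_\ell\in\Sh$ are chosen independently.

\begin{assumption}\label{ass}
Each $H_\ell$ belongs to $\mathcal H$, and $\gamma_0:=\min_\ell H_\ell(0)>0$. With $\gamma_1:=\max_\ell\|H_\ell\|_1$, the coupling satisfies $0<\eps D\gamma_1<1$.
\end{assumption}

This assumption stands throughout. Note that $\gamma_0=\gamma_1$ if, and only if, all impulse responses are non-negative with the same integral.

In the chain of~\cite[Sec.~III-A]{MKC}, each $H_\ell$ is a first-order polynomial over a second-order one, with positive coefficients. The factor $\eps$ weakens the coupling springs and dampers while keeping each agent's total stiffness and damping fixed.

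The first lemma is the sup-norm argument familiar from asynchronous iteration~\cite{CM}.

\begin{lemma}\label{lem:stable}
Let $h<\infty$. For all $\varLambda_\ell\in\Sh\cup\{0\}$ and $d\in\LL_2^{\Lk}$, equations \eqref{eq:agent}--\eqref{eq:link} have a unique solution. It satisfies $\|v\|\le C\|d\|$, with $C$ independent of the $\varLambda_\ell$.
\end{lemma}
\begin{proof}
Let $f_\ell$ be the impulse response of $H_\ell$. Choose $\eta>0$ so small that each $e^{\eta t}f_\ell(t)$ is bounded and
\[
\eps De^{\eta h}\max_\ell\int_0^\infty|f_\ell(t)|e^{\eta t}\,dt<1 .
\]
Eliminating $v$ gives $x=\mathcal Kx+x^d$, where $x^d$ is the response of \eqref{eq:agent} to $d$. The causal linear map $\mathcal K$ is a contraction in the norm $\max_i\sup_te^{\eta t}|x_i(t)|$, on finite and infinite horizons, uniformly in the $\varLambda_\ell$. This gives existence and uniqueness.

Let $d^{(n)}$ be the part of $d$ on $[n,n+1)$. The corresponding $x^d$ has weighted norm at most $Ce^{\eta n}\|d^{(n)}\|$. Hence the corresponding $x$, and its sampled versions, vanish before time $n$ and are bounded by $C\|d^{(n)}\|e^{-\eta(t-n)}$ afterwards. Summing over $n$ and applying Young's convolution inequality gives the bound.
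\end{proof}

\subsection{Certificates}
Given $\Cs\subset\Lk$, let $\Bh(\Cs)$ be the set of $v\in\LL_2^{\Lk}$ such that, with $x$ given by \eqref{eq:agent},
\[
(\forall \ell\in\Cs)\ (\exists\varLambda_\ell\in\Sh)\quad v_\ell=\varLambda_\ell x_{\ell^-}.
\]
Thus the links in $\Cs$ are modelled exactly, and the others carry free signals.

\begin{definition}\label{def}
A \emph{certificate for $h$}, relative to a finite cover $(\Cs_p)$ of $\Lk$, is a family of bounded quadratic forms $q_p$ on $\LL_2^{\Lk}$ such that, for some $\delta>0$,
\begin{equation}\label{eq:cert}
q_p\ge0\ \text{ on }\Bh(\Cs_p)\ \text{ for each }p,\qquad
\sum\nolimits_pq_p(v)\le-\delta\|v\|^2\ \text{ for all }v .
\end{equation}
The \emph{agent cover} consists of the sets $\{\ell:\ell^-=i\}$. The cover associated with $\Pp$ consists of these sets together with the sets $\Cs_p$ of links on the edges of $\Ff_p$, $p\in[1:c]$. The suprema of the certifiable $h$ are denoted by $h_{\mathrm A}$ and $h_{\Pp}$, respectively.
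\end{definition}

The forms may be dynamic, non-causal or time-varying, and may involve all signals and all model data. Side conditions of the IQC theorem, such as homotopy, are omitted, which only strengthens the upper bounds. Clearly $h_{\mathrm A}\le h_{\Pp}$. If one element is the whole edge set, then $h_{\Pp}=\infty$, since $\Bh(\Lk)=\{0\}$ by Lemma~\ref{lem:stable}.

\begin{remark}\label{rem:source}
Every certificate of~\cite[Theorems~3 and~4]{MKC} that is valid for all samplers in $\Sh$ has $h\le h_{\mathrm A}$. Indeed, the partitioned test there implies the monolithic one. Given its weights $S_i^\dagger$ and multipliers $\bar\varPi_i$, set
\[
q_i(v):=\langle(y_i,u_i),\bar\varPi_i(y_i,u_i)\rangle,\qquad y_i:=S_i^\dagger x_i,\quad u_i:=(v_\ell-x_i)_{\ell^-=i}.
\]
By Assumptions~1 and~2 of~\cite{MKC}, the map $v\mapsto u$ is boundedly invertible and $y=Gu$ with $G$ bounded. The link IQCs and the monolithic inequality then give the two parts of \eqref{eq:cert}.
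\end{remark}

\begin{remark}\label{rem:static}
The static gain multipliers of~\cite[Sec.~V]{MKC} reach only $h=O(1/\eps)$. Let $K_{\ell m}:=H_m$ if $m^+=\ell^-$, and $K_{\ell m}:=0$ otherwise. Those multipliers give a diagonally scaled small-gain test, which requires $\jj\omega\eps K(I-\eps K)^{-1}$ to have spectral radius below $\pi/(2h)$ at every frequency. Since $K(0)$ is non-negative with positive row sums, $K(\jj\omega_0)$ has a non-zero eigenvalue for some fixed $\omega_0>0$.
\end{remark}

\section{Main results}\label{sec:main}

\subsection{An obstruction to quadratic certificates}
Fix $\tau>0$, and let $n$ range over the odd positive integers. A real, locally square-integrable signal on $\mathbb R$ with $v(t+\tau)=-v(t)$ is called \emph{antiperiodic}. It has the expansion
\[
v(t)=\sum\nolimits_n\operatorname{Im}\big(v[n]e^{\jj\omega_nt}\big),\qquad \omega_n:=n\pi/\tau .
\]
The square wave $\sqw$, equal to $1$ on $[0,\tau)$, has coefficients $\sigma_n:=4/(\pi n)$. For $F\in\mathcal H$, define real numbers $R_\tau[F]$ and $I_\tau[F]$ by
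\[
R_\tau[F]+\jj I_\tau[F]:=\sum\nolimits_n\sigma_nF(\jj\omega_n).
\]
Their behaviour is given by Lemma~\ref{lem:sums} in the Appendix.

For antiperiodic $v=(v_\ell)_{\ell\in\Lk}$, let $x$ be the steady-state response of \eqref{eq:agent}. Its Fourier series converges absolutely, by strict properness. So $x$ is continuous and $x(0)=\sum_n\operatorname{Im}x[n]$. Call $v$ \emph{consistent on $\Cs$} if each $\ell\in\Cs$ is of one of the following types:
\[
\text{cut: } v_\ell=0;\qquad
\text{ideal: } v_\ell=x_{\ell^-};\qquad
\text{held: } v_\ell=x_{\ell^-}(0)\sqw .
\]

\begin{lemma}\label{lem:obstruction}
Suppose that for each $p$ there is a finite family $\mathcal V_p$ of antiperiodic signals consistent on $\Cs_p$. Suppose also that the matrices $\sum_{v\in\mathcal V_p}v[n]v[n]^*$ are independent of $p$ and not all zero. Then there is no certificate for any $h\ge\tau$.
\end{lemma}
\begin{proof}
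Suppose \eqref{eq:cert} holds with $h\ge\tau$. For $T\ge1$ and $\theta\in[0,2\tau]$, let $v^{T,\theta}$ equal $v(\cdot-\theta)$ on $[0,T]$ and zero elsewhere. Constants below are independent of $T$ and $\theta$.

Fix $v\in\mathcal V_p$, and let $\tilde x$ be the response of \eqref{eq:agent} to $v^{T,\theta}$. The impulse responses decay exponentially, so for some $\eta>0$,
\[
|\tilde x(t)-x^{T,\theta}(t)|\le C\big(e^{-\eta t}+e^{-\eta|t-T|}\big).
\]
Choose $\varLambda_\ell\in\Sh$ for $\ell\in\Cs_p$ as follows.
\begin{itemize}
\item A held link samples at $0$ and at the positive points of $\theta+\tau\mathbb Z$.
\item A cut link samples at $0$ and at the positive points of $\theta+t_*+\tau\mathbb Z$, where $x_{\ell^-}(t_*)=0$. Such $t_*$ exists because $x_{\ell^-}$ is continuous and antiperiodic.
\item An ideal link samples so fast that $\|\varLambda_\ell\tilde x_{\ell^-}-\tilde x_{\ell^-}\|\le1$. This is possible because $\tilde x$ has a square-integrable derivative.
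\end{itemize}
In each case, $d_\ell:=v^{T,\theta}_\ell-\varLambda_\ell\tilde x_{\ell^-}$ has norm at most $C$. Put $\varLambda_\ell=0$ and $d_\ell=0$ off $\Cs_p$, and let $e$ be the resulting solution in Lemma~\ref{lem:stable}. Then $\|e\|\le C$, and $v^{T,\theta}-e\in\Bh(\Cs_p)$ by linearity. As $\|v^{T,\theta}\|\le C\sqrt T$, it follows that
\begin{equation}\label{eq:avg}
\bar q_p(v):=\frac1{2\tau T}\int_0^{2\tau}q_p(v^{T,\theta})\,d\theta\ \ge\ -C/\sqrt T .
\end{equation}

The formula in \eqref{eq:avg} defines a bounded, shift-invariant quadratic form on all antiperiodic signals. A shift by $\theta$ multiplies $v[n]$ by $e^{-\jj\omega_n\theta}$. Invariance therefore removes all terms of non-zero frequency $\omega_n\pm\omega_{n'}$, leaving $\bar q_p(v)=\sum_nv[n]^*Q_{p,n}v[n]$ with Hermitian $Q_{p,n}$. By hypothesis, the sum of $\bar q_p$ over $\mathcal V_p$ thus equals its sum over $\mathcal V_1$. Hence
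\[
-C/\sqrt T\ \le\ \sum_{v\in\mathcal V_1}\sum_p\bar q_p(v)\ \le\ -\frac\delta2\sum_{v\in\mathcal V_1}\sum_n|v[n]|^2 ,
\]
which is false for large $T$.
\end{proof}

\subsection{The limit imposed by an edge-partition}
The next proof constructs two signals that are Hilbert transforms of each other. Each is consistent except on one edge, and no element contains both of those edges.

\begin{theorem}\label{thm:ceiling}
Under Assumption~\ref{ass}, if $\Pp$ has separation $k<\infty$, then as $\eps\to0$,
\[
\ln h_{\Pp}\le\big(\tfrac\pi2+o(1)\big)(\eps\gamma_0)^{-(k+2)} .
\]
\end{theorem}
\begin{proof}
There is a path of distinct agents, labelled $0,1,\dots,k+2$, whose first and last edges share no element. Consider the links
\[
a:0\to1,\qquad a':1\to0,\qquad b:k+2\to k+1 .
\]
Make every other link on the path ideal, and cut every link off the path. Solving for the ideal links gives
\[
x_0=\eps H_{a'}v_{a'},\qquad x_1=F_{11}v_a+F_{12}v_b,\qquad x_{k+2}=F_{21}v_a+F_{22}v_b ,
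\]
with $F_{\bullet}\in\mathcal H$. For small $\eps$, the Neumann series converges in $|\cdot|_*$, and in that norm,
\begin{equation}\label{eq:F}
F_{11},F_{22}=O(\eps),\qquad F_{12}=\eps^{k+1}(G_{12}+O(\eps)),\qquad F_{21}=\eps^{k+2}(G_{21}+O(\eps)).
\end{equation}
Here $G_{12}$ is the product of the $H_\ell$ along the path from $k+2$ to $1$, and $G_{21}$ is the product from $0$ to $k+2$. By Lemma~\ref{lem:sums}, $I_\tau[F_{11}]$ and $I_\tau[F_{22}]$ are $O(\eps)$ uniformly in $\tau$. Define
\[
\alpha:=\eps I_\tau[H_{a'}],\qquad
\beta:=-\frac{\alpha R_\tau[F_{21}]}{1-I_\tau[F_{22}]},\qquad
\phi(\tau):=\alpha I_\tau[F_{11}]+\beta R_\tau[F_{12}].
\]
The function $\phi$ is continuous and tends to $0$ as $\tau\to0$. Fix $\zeta>0$, and let $\ln\tau_1=(1+\zeta)\frac\pi2(\eps\gamma_0)^{-(k+2)}$. By \eqref{eq:F} and Lemma~\ref{lem:sums},
\[
\lim_{\eps\to0}\phi(\tau_1)=(1+\zeta)^2\,\frac{H_{a'}(0)G_{12}(0)G_{21}(0)}{\gamma_0^{2k+4}}>1 .
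\]
So for small $\eps$ there is $\tau\le\tau_1$ with $\phi(\tau)=1$.

For this $\tau$, let $v$ be the antiperiodic signal with the above cut and ideal links, and with
\[
v_{a'}[n]=\sigma_n,\qquad v_a[n]=\alpha\sigma_n,\qquad v_b[n]=\jj\beta\sigma_n .
\]
Then $x_0(0)=\alpha$ and $x_1(0)=\phi(\tau)=1$. Thus $a$ and $a'$ are held, and $v$ is consistent on $\Lk\setminus\{b\}$.

Now let $\check v[n]:=-\jj v[n]$. Cut and ideal links keep their type. Moreover, $\check v_b=\beta\sqw$ and
\[
\check x_{k+2}(0)=-\alpha R_\tau[F_{21}]+\beta I_\tau[F_{22}]=\beta .
\]
Thus $b$ is held, and $\check v$ is consistent on $\Lk\setminus\{a,a'\}$.

Every set of the cover omits $b$, or omits both $a$ and $a'$. For the elements, this follows from the choice of path. For the agent sets, it holds because the three links have distinct tails. Take $\mathcal V_p=\{v\}$ or $\mathcal V_p=\{\check v\}$ accordingly. Since $v[n]v[n]^*=\check v[n]\check v[n]^*$, Lemma~\ref{lem:obstruction} gives $h_{\Pp}\le\tau_1$. As $\zeta$ is arbitrary, the result follows.
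\end{proof}

\subsection{Certificates for padded edge-partitions}
For $h\ge1$, define the weighted norm
\[
\|v\|_h^2:=\int_{\mathbb R}w(\omega)|\hat v(\omega)|^2\,d\omega,\qquad
w(\omega):=\Big(\frac{\omega^2+h^{-2}}{\omega^2+1}\Big)^{1/2}\in[h^{-1},1].
\]
In this norm, a cascade of agents and samplers incurs only one factor $\ln h$, whatever its length. The proof is in the Appendix.

\begin{lemma}\label{lem:cascade}
Let $\mathcal H_0\subset\mathcal H$ be finite, with $\|F\|_1\le\gamma$ for all $F\in\mathcal H_0$. There are functions $g(h)=\frac2\pi\ln h+O(1)$ and $\kappa(h)=o(1)$, as $h\to\infty$, such that
\[
\|\varLambda_NF_N\cdots\varLambda_1F_1v\|_h\le g(h)\big((1+\kappa(h))\gamma\big)^N\|v\|_h
\]
for all $h\ge1$, $N\ge1$, $F_i\in\mathcal H_0$, $\varLambda_i\in\Sh$ and $v\in\LL_2$. The bound persists when each $\varLambda_i$ is replaced by $(1-\alpha)I+\alpha\varLambda_i$ with $\alpha\in[0,1]$.
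\end{lemma}

In the rest of this subsection, $p$ indexes the elements of $\Pp$. A link is an \emph{entry link} if, for some $p$, it lies outside $\Cs_p$ and its head is a vertex of $\Ff_p$. Given an integer $r\ge0$, call $\Pp$ \emph{$r$-padded} if each entry link $\ell$ can be assigned an element $\Ff_{p(\ell)}$ containing every edge that has an endpoint within distance $r$ of $\ell^-$.

A \emph{$p$-walk} of length $N\ge1$ to $\ell$ is a sequence of links $(\ell_0,\dots,\ell_N)$ with
\[
\ell_N=\ell,\qquad \ell_{i-1}^+=\ell_i^-,\qquad \ell_0\notin\Cs_p,\qquad \ell_1,\dots,\ell_N\in\Cs_p .
\]
There are at most $D^N$ of these, and each starts with an entry link.

\begin{theorem}\label{thm:cert}
Under Assumption~\ref{ass}, let $\Pp$ be $r$-padded. Let $\nu\ge1$ bound the number of $p(\ell)$-walks of length $r+2$ to each entry link $\ell$; for example, $\nu=D^{r+2}$. Then, as $\eps\to0$,
\[
\ln h_{\Pp}\ge\big(\tfrac{\pi}{2\nu}-o(1)\big)(\eps\gamma_1)^{-(r+2)} .
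\]
\end{theorem}
\begin{proof}
Fix $\zeta\in(0,1)$, and let $\ln h=(1-\zeta)\frac\pi{2\nu}(\eps\gamma_1)^{-(r+2)}$. Apply Lemma~\ref{lem:cascade} to the $H_\ell$, and put $\chi:=(1+\kappa(h))\eps\gamma_1$. Assign each non-entry link $\ell$ to any element $\Ff_{p(\ell)}$ that carries it.

Let $v\in\Bh(\Cs_{p(\ell)})$. Repeated substitution expresses $v_\ell$ as the sum, over all $p(\ell)$-walks to $\ell$, of the terms
\[
\eps^N\varLambda_{\ell_N}H_{\ell_{N-1}}\cdots\varLambda_{\ell_1}H_{\ell_0}v_{\ell_0}.
\]
Indeed, the remainder after $N$ substitutions has weighted norm at most $g(h)(D\chi)^N\|v\|$, and $D\chi<1$ for small $\eps$. Therefore
\begin{equation}\label{eq:gain}
\|v_\ell\|_h\le\sum\nolimits_m\varGamma_{\ell m}\|v_m\|_h ,
\end{equation}
where $\varGamma_{\ell m}$ is the sum of $g(h)\chi^N$ over those walks that start with $m$.

Suppose $\ell$ is an entry link. In any such walk, $\ell_0^+$ is within distance $N-1$ of $\ell^-$, so padding forces $N\ge r+2$. Hence
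\[
\sum\nolimits_m\varGamma_{\ell m}\le g(h)\chi^{r+2}(\nu+O(\eps))=1-\zeta+o(1).
\]
The columns of $\varGamma$ indexed by non-entry links vanish. So, for small $\eps$, the non-negative matrix $\varGamma$ has spectral radius below $1$. The vectors $\xi:=(I-\varGamma)^{-1}\mathbf 1$ and $\psi:=(I-\varGamma^{\top})^{-1}\mathbf 1$ are then positive. Set
\[
q_p(v):=\sum_{\ell:\,p(\ell)=p}\psi_\ell\Big(\sum_m\varGamma_{\ell m}\frac{\|v_m\|_h^2}{\xi_m}-\frac{\|v_\ell\|_h^2}{\xi_\ell}\Big),
\]
and take the agent forms to be zero. By \eqref{eq:gain}, the Cauchy--Schwarz inequality and $\varGamma\xi\le\xi$, the form $q_p$ is non-negative on $\Bh(\Cs_p)$. Finally, $\sum_pq_p(v)=-\sum_m\|v_m\|_h^2/\xi_m$, which gives \eqref{eq:cert} because $w\ge1/h$.
\end{proof}

These forms remain valid along the homotopy from ideal to sampled links, by the last part of Lemma~\ref{lem:cascade}. They describe the agents and samplers of an element jointly. The next result shows that agent-wise multipliers cannot match them.

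\subsection{The limit of agent-wise multipliers}

\begin{theorem}\label{thm:agent}
Under Assumption~\ref{ass}, on any connected graph with at least three agents, there are $c_1,c_2>0$ such that
\[
c_1/\eps\le\ln h_{\mathrm A}\le c_2/\eps
\]
for all small $\eps$. The lower bound is achieved by the test of~\cite[Theorem~4]{MKC}, with dynamic multipliers, for every admissible partition.
\end{theorem}
\begin{proof}
\emph{Upper bound.} Take a path of agents $1,2,3$. Let $a:2\to1$ and $b:2\to3$, with reverse links $a'$ and $b'$. Put $\ln\tau=c_2/\eps$ and $\rho_\ell:=\eps R_\tau[H_\ell]$. By Lemma~\ref{lem:sums}, $\rho_\ell\to2c_2H_\ell(0)/\pi$.

Define a Hermitian matrix $\varPhi$, indexed by $\Lk$, with diagonal entries $1$ on these four links and
\[
\varPhi_{aa'}=\frac{\jj}{\rho_a},\qquad
\varPhi_{bb'}=\frac{\jj}{\rho_b},\qquad
\varPhi_{b'a}=\frac{\jj}{\rho_{b'}}\Big(1+\frac{\rho_{a'}}{\rho_a}\Big),\qquad
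\varPhi_{a'b}=\frac{\jj}{\rho_{a'}}\Big(1+\frac{\rho_{b'}}{\rho_b}\Big).
\]
Entries not determined by these are zero. For large fixed $c_2$ and small $\eps$, the off-diagonal entries have modulus at most $1/2$. Each row has at most two of them that are non-zero, so $\varPhi\succeq0$.

For each of the four links $\ell$, let $v^\ell$ have coefficients $\sigma_n\varPhi_{(\cdot,\ell)}$. Its $\ell$-component is $\sqw$, and its other components with tail $\ell^-$ vanish, since $\varPhi_{ab}=0$. For $\ell=a'$ and $\ell=a$, respectively,
\[
x_1(0)=\frac{\rho_a}{\rho_a}=1,\qquad
x_2(0)=-\frac{\rho_{a'}}{\rho_a}+\Big(1+\frac{\rho_{a'}}{\rho_a}\Big)=1 .
\]
The cases $b'$ and $b$ are symmetric. Thus $v^\ell$ is consistent on the links leaving $\ell^-$.

Given any agent $i$, let $O_i$ be the set of those of the four links that leave $i$. The principal block of $\varPhi$ on $O_i$ is the identity. By the Schur complement,
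\[
\varPhi=\sum\nolimits_{\ell\in O_i}\varPhi_{(\cdot,\ell)}\varPhi_{(\cdot,\ell)}^*+\sum\nolimits_zzz^*
\]
for finitely many vectors $z$ that vanish on all links leaving $i$. Let $\mathcal V_i$ consist of the $v^\ell$, $\ell\in O_i$, and the signals with coefficients $\sigma_nz$. These are consistent on the links leaving $i$, and $\sum_{v\in\mathcal V_i}v[n]v[n]^*=\sigma_n^2\varPhi$ for every $i$. Lemma~\ref{lem:obstruction} gives $h_{\mathrm A}\le\tau$.

\emph{Lower bound.} The notation of~\cite[Secs.~III--IV]{MKC} is used; in particular, $m_i$ is the degree of agent $i$. Take $S_i=(s+1)^{-1}$, $S_i^\dagger=s+1$ and the trivial coprime factors $D_i=I$. Assumptions~1--3 there hold by Lemmas~\ref{lem:stable} and~\ref{lem:cascade}. Let $g_0:=g(h)(1+\kappa(h))$, from Lemma~\ref{lem:cascade} with $\mathcal H_0=\{(s+1)^{-1}\}$. Define $\bar\varPi_i$ by the form
\[
m_ig_0^2\|y_i\|_h^2-\sum\nolimits_{\ell^-=i}\|S_iy_i+u_\ell\|_h^2 .
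\]
By Lemma~\ref{lem:cascade}, this is non-negative when $u_\ell=\alpha(\varLambda_\ell-1)S_iy_i$ with $\alpha\in[0,1]$, as required.

Let $\varOmega$ be the scalar self-adjoint operator that represents $\|\cdot\|_h^2$. The transformed multiplier of~\cite[Lemma~2]{MKC} has $\varPsi_2=\varOmega I$ and $\varPsi_3=-\varOmega I$. Hence $\hat Y_p=\varOmega\hat R_p$ and $\hat Z_p=-2\varOmega\hat R_p$. Since $\hat R_p\hat K_p=\hat R_p$, the terms containing $\hat K_p$ cancel in the local test. What remains is strict negativity of a positive combination of the forms
\[
m_ig_0^2\|(s+1)x_i\|_h^2-\sum\nolimits_{\ell^+=i}\|v_\ell\|_h^2 .
\]
This holds if $\eps Dg_0\max_\ell\|(s+1)H_\ell\|_\infty<1$. Since $g_0=(\frac2\pi+o(1))\ln h$, it holds for $\ln h=c_1/\eps$ with $c_1$ small. Remark~\ref{rem:source} completes the proof.
\end{proof}

\subsection{Matching bounds for chains}
In a chain, let edge $e$ join agents $e$ and $e+1$. The elements of a partition are intervals $\Ff_p=[l_p:u_p]$ of edges. An element contained in another can be discarded without changing $h_{\Pp}$, so $l_p$ and $u_p$ are taken to be strictly increasing.

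\begin{theorem}\label{thm:chain}
Under Assumption~\ref{ass}, consider a chain partitioned into $c\ge2$ such intervals. Define the overlap and the stride by
\[
k:=\min_{p<c}|\Ff_p\cap\Ff_{p+1}|,\qquad
\varsigma:=\min_{p<c}\min\{l_{p+1}-l_p,\ u_{p+1}-u_p\}.
\]
Then the following hold as $\eps\to0$.
\begin{enumerate}
\item[(a)] $\ln h_{\Pp}=O(\eps^{-(k+2)})$ and $\ln h_{\Pp}=\Omega(\eps^{-\lfloor(k+3)/2\rfloor})$.
\item[(b)] If $\varsigma\ge k+2$, then $\ln h_{\Pp}=\Theta(\eps^{-(k+2)})$.
\item[(c)] If $\varsigma\ge k+3$ and $\gamma_0=\gamma_1$, then $\ln h_{\Pp}=\big(\frac\pi2+o(1)\big)(\eps\gamma_0)^{-(k+2)}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Edges $e<e'$ share no element if, and only if, $e<l_{p+1}$ and $e'>u_p$ for some $p<c$. Their distance is $e'-e-1$, so the separation equals $k$. All the upper bounds follow from Theorem~\ref{thm:ceiling}.

For (a) with $k=0$, use $h_{\Pp}\ge h_{\mathrm A}$ and Theorem~\ref{thm:agent}. If $k\ge1$, any run of at most $k+1$ consecutive edges lies in one element. The edges with an endpoint within distance $r$ of a vertex form a run of at most $2r+2$. So Theorem~\ref{thm:cert} applies with $r=\lfloor(k-1)/2\rfloor$.

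For (b), consider the link entering $\Ff_{p+1}$ from the left, whose tail is $i=l_{p+1}-1$. The edges with an endpoint within distance $k$ of $i$ are $[i-k-1:i+k]$. These lie in $\Ff_p$ when $\varsigma\ge k+2$. Links entering from the right are symmetric, so $\Pp$ is $k$-padded.

For (c), $\varsigma\ge k+3$ forces every $p$-walk to this link from the left end of $\Ff_p$ to have length at least $k+3$. From the right end, at most one walk has length $k+2$. So Theorem~\ref{thm:cert} applies with $r=k$ and $\nu=1$.
\end{proof}

\section{Example and conclusion}\label{sec:example}

Consider the $40$-agent chain of~\cite[Sec.~V]{MKC}, with its coupling scaled by $\eps$. The partition $\Pp_1$ used there is trivial, and $\Pp_2,\dots,\Pp_6$ have overlap $k=1$. The stride is at least $3$ for $\Pp_2$, $\Pp_3$ and $\Pp_4$. Table~\ref{tab} collects the consequences of Remark~\ref{rem:static} and Theorems~\ref{thm:agent} and~\ref{thm:chain}.

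\begin{table}[h]
\centering
\caption{Certifiable sampling intervals as $\eps\to0$. The network is stable for every $h$.}
\label{tab}
\begin{tabular}{l|l|l}
Certificate & Partition & Best certifiable $h$\\\hline
Static gain multipliers of~\cite{MKC} & $\Pp_1,\dots,\Pp_6$ & $h=O(\eps^{-1})$\\
All agent-wise multipliers & $\Pp_1,\dots,\Pp_6$ & $\ln h=\Theta(\eps^{-1})$\\
All forms in Definition~\ref{def} & $\Pp_5,\Pp_6$ & $\ln h=\Omega(\eps^{-2})$ and $O(\eps^{-3})$\\
All forms in Definition~\ref{def} & $\Pp_2,\Pp_3,\Pp_4$ & $\ln h=\Theta(\eps^{-3})$\\
All forms in Definition~\ref{def} & $\Pp_1$ & unlimited
\end{tabular}
\end{table}

Those agents are underdamped, so $\gamma_0<\gamma_1$ and the leading constants are not determined. For the overdamped choice $H_\ell=(s+2)/((s+1)(s+3))$, one has $\gamma_0=\gamma_1=2/3$. Theorem~\ref{thm:chain}(c) then gives $\eps^3\ln h_{\Pp}\to27\pi/16$ for both $\Pp_2$ and $\Pp_3$.

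In conclusion, under weak coupling the test of~\cite{MKC} can be improved exponentially by better multipliers, and no further. Describing whole elements jointly gains more. However, the limit stays finite whenever two edges share no element, and on chains with long elements its order is fixed by the overlap. These results are asymptotic, and do not determine the margin at the coupling strength used in~\cite{MKC}. The exact exponent for strides below $k+2$ remains open.

\appendix

\begin{lemma}\label{lem:sums}
For $F\in\mathcal H$, the quantities $R_\tau[F]$ and $I_\tau[F]$ are continuous in $\tau>0$ and tend to $0$ as $\tau\to0$. There is an absolute constant $C$ such that, for all $\tau>0$,
\[
\big|R_\tau[F]-\tfrac2\pi F(0)\max\{\ln\tau,0\}\big|+|I_\tau[F]|\le C|F|_* .
\]
Moreover, $I_\tau[F]\to-F(0)$ as $\tau\to\infty$.
\end{lemma}
\begin{proof}
The first claim follows from $\sigma_n|F(\jj\omega_n)|\le4\tau|F|_*/(\pi n)^2$. For the second, use $|F(\jj\omega)-F(0)|\le\omega|F|_*$ when $\omega\le1$, and $|F(\jj\omega)|\le|F|_*/\omega$ otherwise. It then suffices to note that, uniformly in $\tau$,
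\[
\sum_{\omega_n\le1}\sigma_n=\tfrac2\pi\max\{\ln\tau,0\}+O(1),\qquad
\sum_{\omega_n\le1}\sigma_n\omega_n+\sum_{\omega_n>1}\frac{\sigma_n}{\omega_n}=O(1).
\]
Finally, with $f$ the impulse response, $I_\tau[F]=\int_0^\infty f(t)\sqw(-t)\,dt$, and $\sqw(-t)=-1$ for $t\in(0,\tau]$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cascade}]
Let $\mu$ be the law of $\lambda=(h^{-2}\cos^2\vartheta+\sin^2\vartheta)^{1/2}$, with $\vartheta$ uniform on $[0,\pi/2]$. Direct integration gives
\begin{equation}\label{eq:mix}
\int\frac{d\mu(\lambda)}{\omega^2+\lambda^2}
=\frac1{\sqrt{(\omega^2+h^{-2})(\omega^2+1)}}
=\frac{w(\omega)}{\omega^2+h^{-2}}
=\frac1{w(\omega)(1+\omega^2)} .
\end{equation}
By the standard asymptotics of the complete elliptic integral, $B:=\int\lambda^{-1}d\mu=\frac2\pi\ln h+O(1)$. Put $\kappa:=\sqrt{2/B}$. For a function $x$ on $\mathbb R$, define
\[
V(x):=\sup_{s_0<\dots<s_M}\Big(\sum_i|x(s_i)-x(s_{i-1})|^2\Big)^{1/2},\qquad
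\|x\|_V:=V(x)+\kappa h^{-1/2}\|x\| .
\]

\emph{Step 1: each stage is nearly non-expansive, up to $\gamma$.}
A sampler acts by a non-decreasing change of time, so $V(\varLambda x)\le V(x)$. Also,
\[
\|\varLambda x-x\|^2\le h\sum\nolimits_n\sup\nolimits_{t\in[t_n,t_{n+1})}|x(t)-x(t_n)|^2\le hV(x)^2 .
\]
These bounds, and Minkowski's inequality for convolution, give
\begin{equation}\label{eq:s1}
\|\varLambda x\|_V\le(1+\kappa)\|x\|_V,\qquad\|Fx\|_V\le\gamma\|x\|_V .
\end{equation}
The first bound also holds for $(1-\alpha)I+\alpha\varLambda$.

\emph{Step 2: the output norm.}
For $T>0$, splitting the integral over residues modulo $T$ gives $\|x(\cdot+T)-x\|^2\le TV(x)^2$. By Plancherel's theorem,
\[
\int\frac{\omega^2|\hat x|^2}{\omega^2+\lambda^2}\,d\omega
=\frac12\int_0^\infty\lambda e^{-\lambda T}\|x(\cdot+T)-x\|^2\,dT\le\frac{V(x)^2}{2\lambda}.
\]
From \eqref{eq:mix}, $w(\omega)\le h^{-1}+\int\omega^2(\omega^2+\lambda^2)^{-1}d\mu$. Thus $\|x\|_h^2\le h^{-1}\|x\|^2+\frac B2V(x)^2$, and so
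\begin{equation}\label{eq:s2}
\|x\|_h\le\kappa^{-1}\|x\|_V .
\end{equation}

\emph{Step 3: the first agent.}
For real $y$ and $z$, one has $(y-z)^2\le2\big|y|y|-z|z|\big|$. Hence every $x$ in the Sobolev space $H^1(\mathbb R)$ satisfies
\begin{equation}\label{eq:sob}
V(x)^2\le4\int|x||\dot x|\,dt\le\frac2\lambda\int(\omega^2+\lambda^2)|\hat x|^2\,d\omega\qquad(\lambda>0).
\end{equation}
For $F\in\mathcal H_0$, the function $(1+\omega^2)|F(\jj\omega)|^2$ is even, rational and bounded, and is at most $\gamma^2$ at $\omega=0$. Since $w\ge\omega^2/(1+\omega^2)$, it is at most $\gamma^2(1+C_0w)$ for some $C_0\ge0$ depending only on $\mathcal H_0$ and $\gamma$.

Let $\tilde\mu$ be $\mu$ plus a point mass $C_0$ at $\lambda=1$, and put $U(\omega):=\int(\omega^2+\lambda^2)^{-1}d\tilde\mu$. By \eqref{eq:mix}, $|F(\jj\omega)|^2\le\gamma^2wU$. Given $x=Fv$, define $x_\lambda$ by $\hat x_\lambda:=\hat x/((\omega^2+\lambda^2)U)$. Then $x=\int x_\lambda\,d\tilde\mu$ in $H^1(\mathbb R)$. By \eqref{eq:sob} and the Cauchy--Schwarz inequality,
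\[
V(x)^2\le\Big(\int V(x_\lambda)\,d\tilde\mu\Big)^2
\le2\int\frac{d\tilde\mu}{\lambda}\int\frac{|\hat x|^2}{U}\,d\omega
\le2(B+C_0)\gamma^2\|v\|_h^2 .
\]
Since also $h^{-1/2}\|Fv\|\le\gamma\|v\|_h$, it follows that
\begin{equation}\label{eq:s3}
\|Fv\|_V\le\gamma\big(\sqrt{2(B+C_0)}+\kappa\big)\|v\|_h .
\end{equation}

Apply \eqref{eq:s3} to $F_1$, then \eqref{eq:s1} to every later factor, and finally \eqref{eq:s2}. This gives the claim with $g(h):=\sqrt{B(B+C_0)}+1$.
\end{proof}

\end{document}
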